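# Hashing for Adaptive Queries: One Index for Bandits and Near Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing lets a bandit algorithm choose among $N$ arms in time $N^\rho$ with $\rho<1$. However, its guarantee requires queries that are independent of the hash functions, whereas a learner computes each query from earlier answers. Known remedies multiply the space by the dimension or by a power of the horizon $T$, or lose the worst-case query time. This paper shows that adaptivity costs only logarithmic factors. First, we give a conversion that makes a hash index correct on $T$ adaptive queries. It applies to every locality-sensitive hash family and leaves the exponent $\rho$ unchanged. Second, for Euclidean and inner product search in $d\le N$ dimensions, we obtain space $\tilde O(N^{1+\rho_u+\gamma}+Nd)$ and query time $\tilde O(N^{\rho_q+\gamma}+d)$ for any $\gamma>0$. Here $(\rho_u,\rho_q)$ is any point on the optimal data-dependent hashing trade-off for *non-adaptive* queries. No assumption is made on the data or on the computational power of the querier. Finally, we remove the factor $T$ from the space of the hashed generalized linear bandit of Jun et al., answering a question they left open.

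## 1 Introduction

This paper studies similarity search when the queries depend on earlier answers. Generalized linear bandits (GLBs) are a typical source of such queries. At time $t$, a hash-amenable algorithm forms a vector $q_t$ from its history and pulls an arm whose features have a large inner product with $q_t$. Jun, Bhargava, Nowak and Willett [12] proposed finding this arm by locality-sensitive hashing (LSH) [11], which takes space $N^{1+\rho}$ and examines $N^\rho$ arms per query.

They also pointed out an obstacle. The first retrieved arm depends on the hash functions, so the second query does too, and the LSH guarantee no longer applies. Their regret bound therefore uses a separate index in each of the $T$ rounds, and they ask whether one index can serve all rounds [12, Sec. K]. The obstacle is real, since an adaptive querier can quickly make ordinary LSH fail [13].

*The question has since been studied for near neighbor search in general. To our knowledge, every solution pays either (i) a polynomial factor in space or (ii) a query time that depends on the data.*

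First, one can replicate the index. If a query has $D$ bits, then $O(D)$ copies suffice for a union bound over all queries, and each query needs to consult only a few random copies [6, 7]. Yang et al. [17] use replication for linear bandits. Differential privacy brings the number of copies down to about $\sqrt T$, at the price of a density assumption [10] or a larger exponent [1].

Second, one can give answers that reveal nothing about the hash functions. Andoni, Haris, Kelman and Onak [1] observe that fair near neighbor search [4] has this property. Such a search must tell truly near arms from approximately near ones, and its time can be linear in $N$ when the latter are numerous.

We show that these two approaches are cheap on complementary sets of queries. Suppose a query typically collides with at least $D$ acceptable entries of the index. Then it is still answered after all but a $1/D$ fraction of the entries are erased. We can afford $D$ such *thinned* copies in the space of one full index, which is enough for the union bound. Any other query has so few collisions that we can list all of its near arms and give an answer that reveals nothing. We call the resulting method Thin-then-Exact Search (TES) and present it in Section 3. Table 1 compares it with earlier methods.

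| Method | Index space | Arms examined per query |
|---|---|---|
| LSH, non-adaptive queries only [11] | $N^{1+\rho}$ | $N^\rho$ |
| One index per round [12] | $TN^{1+\rho}$ | $N^\rho$ |
| Replication [7, 17] | $DN^{1+\rho}$ | $N^\rho$ |
| Differential privacy [1, 10] | factor $\sqrt T$ or more | density-dependent, or a larger exponent |
| Fair search [1, 4] | $N^{1+\rho}$ | up to $N$ |
| **TES** | $N^{1+\rho}+ND$ | $N^\rho$ |

*Table 1: Costs up to logarithmic factors, excluding descriptions of hash functions. When arms and queries have the same format, $ND$ is the size of the data in bits.*

For non-adaptive Euclidean search, one can do better than LSH in two ways. Data-dependent hashing lowers the exponent [2, 3], and dimension reduction makes the dependence on $d$ additive. In Section 4 we keep both gains under adaptive queries. For approximation factor $c$, the balanced case has space about $N^{1+\rho}+Nd$ and time about $N^\rho+d$, with $\rho=1/(2c^2-1)$. We return to bandits in Section 5.

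## 2 Preliminaries

Let $\mathcal X$ be a fixed set of $N\ge2$ arms. For a horizon $T$ and a failure probability $\delta\in(0,1)$, define
$$\delta_0:=\delta/(8T),\qquad \ell:=\lceil\ln(N/\delta_0)\rceil .$$
The notation $\tilde O$ hides logarithmic factors, including powers of $\ell$. We count real arithmetic and random sampling at unit cost.

**Search problems.** Each query $q$ determines sets $\mathrm{Near}(q)\subseteq\mathrm{Valid}(q)\subseteq\mathcal X$. An answer is *correct* if it is a valid arm, or if it is $\bot$ and no arm is near. An *evaluation* decides whether a given arm is near and whether it is valid. There are two main examples.

- In $(c,r)$-near neighbor search, near means $\|q-x\|\le r$ and valid means $\|q-x\|\le cr$.
- In $(c_H,M)$-maximum inner product search (MIPS), near means $\langle q,x\rangle\ge M$ and valid means $\langle q,x\rangle\ge c_HM$.

**Assumption 1.** At most $2^D$ queries have a valid arm, where $D\ge1$ is an integer.

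This holds whenever queries have $D$ bits. In Section 4 we enforce it for real queries by rounding.

**Adaptive queries.** An adversary knows $\mathcal X$ and chooses $q_t$ from the earlier answers and its own randomness. A data structure is *$(T,\delta)$-adaptive* if, against every adversary, all $T$ answers are correct with probability (w.p.) at least $1-\delta$. A bandit algorithm together with its environment is one such adversary.

**Hash indexes.** An index is a random collection of *buckets*, which are arrays of pointers to arms. Each pointer is an *entry*, and an arm may have many entries. A *routing* procedure maps a query to a list of distinct buckets. Let $Z$ and $F$ be the numbers of valid and invalid entries in these buckets. The construction may depend on $\mathcal X$.

**Definition 1.** An *$(S,Q)$-index* with storage parameters $(w_0,w)$ satisfies the following.

- (a) The expected number of entries is at most $S$.
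- (b) For each fixed $q$ and $x\in\mathrm{Near}(q)$, w.p. at least $1/2$ routing takes at most $Q$ steps, it returns a bucket containing $x$, and $F\le Q+Z$.
- (c) If all but $s$ entries are erased, the index can be stored in $w_0+ws$ words. Routing then returns what is left of the same buckets, and takes at most $Q$ steps whenever it did so before.

Condition (b) concerns non-adaptive queries only. Condition (c) says that empty buckets need not be stored.

## 3 Adaptive Search with Thinned Indexes

A *thinned copy* is obtained by building an index and keeping each entry independently w.p. $1/\tau$, where $\tau\ge1$ is a parameter. TES consults thinned copies first. It turns to full copies only when the thinned ones produce nothing.

> **Algorithm 1: TES**
>
> **Build** $2^{15}(D+\ell)$ thinned copies and $4\ell$ full copies, all independent.
>
> **On query $q$**, with every routing abandoned after $Q$ steps:
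>
> 1. Repeat $256\ell$ times with fresh randomness. Choose a thinned copy uniformly and route $q$. If the returned buckets contain any entries, draw $\lceil4Q/\tau\rceil+5$ of these entries uniformly with replacement and evaluate them. If one is valid, return its arm.
> 2. Route $q$ in each full copy. Whenever the returned buckets have at most $Q+2\tau$ entries in total, add their arms to a set $L$.
> 3. Return the near arm of smallest index in $L$, or $\bot$ if there is none.

Step 3 must ignore arms that are valid but not near. Returning one would be correct, but would disclose information about the full copies. Proofs are given in the supplementary material (SM).

**Theorem 1 (Non-adaptive-to-adaptive conversion).** *Suppose Assumption 1 holds and the search problem has an $(S,Q)$-index. Then TES is $(T,\delta)$-adaptive for every $\tau\ge1$. Apart from the arms, its expected space is*
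$$O\big(\ell wS+(D+\ell)(w_0+wS/\tau)\big).$$
*In the worst case, a query takes $O(\ell)$ routings, $O(\ell(Q+\tau))$ evaluations and $\tilde O(Q+\tau)$ other operations.*

With $\tau=D$, the length of the query multiplies neither $S$ nor $Q$.

**Locality-sensitive hashing.** Consider a distribution over pairs of functions $(h,h')$. Suppose $\mathbb P(h(x)=h'(q))$ is at least $p_1$ for near arms and at most $p_2$ for invalid arms, where $0<p_2<p_1$. This includes the asymmetric families used for MIPS. Let $\rho:=\ln(1/p_1)/\ln(1/p_2)$ and $k:=\lceil\ln N/\ln(1/p_2)\rceil$.

**Corollary 1.** *Under Assumption 1, every such family gives a $(T,\delta)$-adaptive data structure with either of the following costs:*

1. *expected space $\tilde O(N^{1+\rho}+ND)$, and $\tilde O(N^\rho)$ evaluations and operations per query;*
2. *expected space $\tilde O(N^{1+\rho})$, and $\tilde O(N^\rho+D)$ evaluations and operations per query.*

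*In addition, it stores the arms and $\tilde O(D)$ hash functions, and applies $\tilde O(1)$ of these functions to each query. Here $\tilde O$ also hides powers of $k$ and $1/p_1$.*

**Discussion.** Sampling from many copies after a union bound is taken from [6, 7]. Answering independently of the hash functions is taken from [1]. Our contribution is the thinning, together with the dichotomy showing that each technique covers the queries on which the other is expensive.

The proof allows the adversary to see the thinned copies, but the full copies must stay secret. Since the time bound holds in the worst case, responses can be delayed to that bound so that their timing reveals nothing.

Arms can also be added adaptively by the logarithmic method [5]. Each of its blocks is built with fresh randomness after the arms of that block are known, so Theorem 1 applies to every block.

## 4 Optimal Hashing Trade-offs under Adaptive Queries

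For non-adaptive Euclidean queries, Andoni, Laarhoven, Razenshteyn and Waingarten [2] obtain space $N^{1+\rho_u+o(1)}+O(Nd)$ and time $N^{\rho_q+o(1)}+dN^{o(1)}$ whenever
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^2-1}.\tag{1}$$
They also show that (1) is optimal in their model of hashing-based data structures. We attain the whole curve for adaptive queries.

**Theorem 2.** *Fix $c>1$, $\gamma>0$, and $\rho_q,\rho_u\ge0$ satisfying (1). For any $r>0$ and any $N$ points in $\mathbb R^d$ with $d\le N$, there is a $(T,\delta)$-adaptive data structure for $(c,r)$-near neighbor search with*
$$\text{expected space }\tilde O(N^{1+\rho_u+\gamma}+Nd)\quad\text{and}\quad\text{worst-case query time }\tilde O(N^{\rho_q+\gamma}+d).$$
*It is built in expected polynomial time and accepts arbitrary queries in $\mathbb R^d$.*

The proof has two ingredients beyond Theorem 1. The first is a data-dependent index satisfying Definition 1. We construct one in SM by adapting the trees of [2, 3], with a complete analysis.

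The second reduces the cost of evaluations, each of which takes time $O(d)$. With $\tau=d$, a trial in Step 1 makes only $O(Q/d+1)$ evaluations, because thinning removes false collisions as well. Step 3 is harder, since selecting an arm by approximate distances would leak the sketch used to compute them. We instead draw the answer from an exponential distribution on the *exact* distances, as in [14]. The sketch only supplies proposals for rejection sampling, so it does not affect the law of the accepted arm.

**Corollary 2.** *Let $d\le N$ and fix $\gamma>0$. There are $(T,\delta)$-adaptive data structures with expected space $\tilde O(N^{1+\rho+\gamma}+Nd)$ and query time $\tilde O(N^{\rho+\gamma}+d)$ for:*

1. *$(c,r)$-near neighbor search in $\{0,1\}^d$, for fixed $c>1$, with $\rho=1/(2c-1)$;*
2. *$(c_H,M)$-MIPS with arms in the unit ball and unit queries, for fixed $c_H,M\in(0,1)$, with $\rho=(1-M)/(1+M-2c_HM)$.*

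For comparison, [1, Thm. D.3] obtains the same Hamming exponent, with a guarantee for all queries at once, in space $O(dN^{1+\rho+o(1)})$ and time $O(dN^\rho)$.

## 5 Generalized Linear Bandits with a Single Index

The QGLOC algorithm of [12] chooses each arm by an inner product search in dimension $d+d^2$. It solves this search approximately by a binary search over $J$ threshold MIPS problems, each of which has an asymmetric LSH family. Let $\rho^*$ bound their exponents. Using $T$ independent copies of every index, [12, Cor. 3] gives regret $\tilde O(d^{5/4}\sqrt T)$ w.p. at least $1-3\delta$, where we suppress the link and noise constants.

**Corollary 3.** *In the setting of [12, Cor. 3], suppose queries are held in $D$ bits. For each threshold, replace the $T$ indexes by one data structure from Corollary 1(2) with failure probability $\delta/J$. Then the same regret bound holds with the same probability. The indexes take expected space $\tilde O(JN^{1+\rho^*})$, plus $\tilde O(JD)$ projection vectors, and each round computes $\tilde O(N^{\rho^*}+D)$ inner products.*

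Thus the term $N^{1+\rho^*}$ is multiplied neither by $T$ nor by the factor $D\ge d^2$ that replication would require. We do not improve $\rho^*$ itself, which approaches one as the required accuracy increases.

## 6 Future Work

We have shown that hash indexes answer adaptive queries at essentially their non-adaptive cost. Two questions remain. First, we do not handle adaptive deletions, since an adversary could remove exactly the arms that the thinned copies would return. Second, TES relies on secret randomness. It would be interesting to know whether the same bounds are possible when the adversary sees the entire data structure.

---

# Supplementary Material

## A Proof of Theorem 1

We split the queries into two classes. The thinned copies answer all queries of the first class at once. For any fixed query of the second class, the full copies list every near arm. A coupling then lets us treat adaptive queries of the second class as fixed.

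Call $q$ *crowded* if, over the randomness of one full index,
$$\mathbb P\big(\text{routing takes at most }Q\text{ steps},\ F\le Q+Z,\ Z\ge\tau\big)\ge1/4.\tag{2}$$
This is a deterministic property of $q$ and $\mathcal X$, and the algorithm never needs to test it.

**Lemma 1.** *W.p. at least $1-\delta_0$ over the thinned copies, the following holds for every crowded $q$: Step 1 returns an arm w.p. at least $1-\delta_0$ over its fresh randomness.*

*Proof.* Fix a crowded $q$, and condition on a full index for which the event in (2) holds. Let $Z'$ and $F'$ count the valid and invalid entries in the returned buckets that survive thinning. They are independent binomial variables.

Since $\mathbb EZ'=Z/\tau\ge1$, we have $\mathbb EZ'^2\le2(\mathbb EZ')^2$. The Paley–Zygmund inequality gives $\mathbb P(Z'>Z/(2\tau))\ge1/8$. Markov's inequality gives $\mathbb P(F'\le2F/\tau)\ge1/2$. When both events hold,
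$$F'/Z'\le4F/Z\le4Q/\tau+4 .$$
A uniformly drawn entry is then valid w.p. at least $1/(4Q/\tau+5)$, so the draws of one trial succeed w.p. at least $1-1/e>1/2$. By Definition 1(c), the routing is not abandoned. Hence a trial on a newly built thinned copy succeeds w.p. at least $\frac14\cdot\frac1{16}\cdot\frac12=\frac1{128}$.

Let $\pi_i(q)$ be the success probability of a trial on the $i$-th thinned copy, conditional on that copy. The $\pi_i(q)$ are independent, lie in $[0,1]$, and have mean at least $1/128$. By Hoeffding's inequality, their average is below $1/256$ w.p. at most
$$\exp\big(-2\cdot2^{15}(D+\ell)/256^2\big)=e^{-D-\ell}.$$
A crowded query has a valid arm, so there are at most $2^D$ crowded queries. Thus, except w.p. $e^{-\ell}\le\delta_0$, the average is at least $1/256$ for all of them. In that case all $256\ell$ trials fail w.p. at most $e^{-\ell}\le\delta_0$. ∎

**Lemma 2.** *If a fixed $q$ is not crowded, then w.p. at least $1-\delta_0$ over the full copies, Step 2 produces a set $L\supseteq\mathrm{Near}(q)$.*

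*Proof.* Fix $x\in\mathrm{Near}(q)$. In one full copy, the event in Definition 1(b) has probability at least $1/2$, and the event in (2) has probability less than $1/4$. So w.p. at least $1/4$, the former holds and $Z<\tau$. Then $Z+F\le Q+2\tau$, and $x$ enters $L$. All $4\ell$ copies miss $x$ w.p. at most $(3/4)^{4\ell}\le\delta_0/N$. A union bound over $x$ completes the proof. ∎

The next lemma is stated so that it also serves Theorem 2. Let $\Sigma$ denote all the stored randomness used in Steps 2 and 3, which is independent of the thinned copies. For each $q$, let $\nu_q$ be a distribution on answers that depends only on $q$ and $\mathcal X$. The *ideal algorithm* runs Step 1 and, if no arm is returned, answers with a fresh draw from $\nu_q$.

**Lemma 3.** *Call $\Sigma$ good for $q$ if, given $\Sigma$, the output of Steps 2 and 3 on $q$ is within total variation distance $\epsilon_1$ of $\nu_q$. Suppose that for each fixed uncrowded $q$, $\Sigma$ is good for $q$ w.p. at least $1-\epsilon_2$. Then, for any adversary, the real and ideal interactions can be coupled to agree in all $T$ rounds except w.p. at most*
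$$\delta_0+T(\delta_0+\epsilon_1+\epsilon_2).$$

*Proof.* Give both interactions the same thinned copies, the same adversary randomness, and the same randomness in Step 1. While their histories agree, couple the remaining part of each answer optimally, conditional on $\Sigma$ and the past. After a disagreement, let each interaction continue by its own rule.

The ideal interaction has the same law for every value of $\Sigma$. Therefore its queries $q_1,\dots,q_T$ are independent of $\Sigma$. A first disagreement at time $t$ requires one of three events.

1. The query $q_t$ is crowded and Step 1 returns nothing. The guarantee of Lemma 1 is simultaneous over crowded queries, and Step 1 uses fresh randomness. So this happens at some time w.p. at most $\delta_0+T\delta_0$.
2. The query $q_t$ is not crowded and $\Sigma$ is not good for it. By independence, this has probability at most $\epsilon_2$ for each $t$.
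3. The histories agree and $\Sigma$ is good for $q_t$, but the optimal coupling fails. This has probability at most $\epsilon_1$ for each $t$.

Adding these probabilities proves the lemma. ∎

*Proof of Theorem 1.* Let $\nu_q$ be the point mass on the near arm of smallest index, or on $\bot$ if no arm is near. The ideal algorithm is then always correct. By Lemma 2, we can apply Lemma 3 with $\epsilon_1=0$ and $\epsilon_2=\delta_0$. So TES errs in some round w.p. at most $3T\delta_0\le\delta$.

By Definition 1(a) and (c), a full copy takes expected space at most $w_0+wS$, and a thinned copy at most $w_0+wS/\tau$. Summing over the copies gives the space bound.

Each completed routing returns at most $Q$ buckets, and prefix sums of their sizes allow uniform sampling. Step 1 makes $O(\ell(Q/\tau+1))$ evaluations. Step 2 reads at most $4\ell(Q+2\tau)$ entries, and Step 3 evaluates each of them at most once. ∎

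## B Proof of Corollary 1

We verify Definition 1, sharing hash functions between tables as in [8, 9]. For each position $i\in[k]$, draw a pool of $m:=\lceil64k/p_1\rceil$ independent pairs $(h,h')$. Build $U:=\lceil6p_1^{-k}\rceil=O(N^\rho/p_1)$ tables. Each table independently chooses one uniform pair from every pool, and stores each arm under the resulting key of length $k$. Thus $S=NU$. Routing applies the $km$ pool functions to $q$ and looks up one key per table.

Fix $q$ and a near arm $x$ with collision probability $p\ge p_1$. Let $f_i$ be the fraction of pool $i$ on which $q$ and $x$ collide, and let $\Phi:=\prod_if_i$. Then $\mathbb E\Phi=p^k$ and
$$\frac{\mathbb E\Phi^2}{(\mathbb E\Phi)^2}=\Big(1+\frac{1-p}{mp}\Big)^k\le e^{1/64}\le1+\frac1{60}.$$
By Chebyshev's inequality, $\Phi\ge p_1^k/2$ except w.p. $1/15$. Given pools with this property, all tables miss $x$ w.p. at most $e^{-U\Phi}\le e^{-3}$. Moreover, $\mathbb EF\le UNp_2^k\le U$, so $F\le10U$ except w.p. $1/10$. Hence (b) holds with $Q=\tilde O(N^\rho)$.

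For (c), keep the pools and only the nonempty tables, with their keys sorted. Charge each key and each table description to a surviving entry. Then $w=O(k)$, and $w_0$ is the size of $km$ hash functions. Now apply Theorem 1, with $\tau=\min\{D,N^\rho\}$ for the first claim and $\tau=D$ for the second. ∎

## C Proof of Theorem 2

Scale so that $r=1$. We use the following index, which we construct in Section D.

**Lemma 4.** *Fix $c,\gamma,\rho_q,\rho_u$ as in Theorem 2. There is a constant $\theta\in(0,1/2]$ with $1+2\theta<c-\theta$ for which the following holds. If near means distance at most $1+2\theta$ and valid means distance at most $c-\theta$, then there is an index with*
$$S=O(N^{1+\rho_u+\gamma}),\quad Q=O(N^{\rho_q+\gamma}+d\log N),\quad w=O(\log N),\quad w_0=O(d\log N).$$
*It is built in expected polynomial time.*

**Rounding.** Round each query to the grid $(\theta/\sqrt d)\mathbb Z^d$, which moves it by at most $\theta$. From now on, $q$ denotes the rounded query, and near and valid are as in Lemma 4. It suffices to return only valid arms or $\bot$, and to avoid $\bot$ whenever some arm is within distance $1+\theta$ of $q$.

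At most $N(2c\sqrt d/\theta+1)^d$ grid points have a valid arm. So Assumption 1 holds with $D=O(\log N+d\log(2d))$. We run Steps 1 and 2 of TES with $\tau=d$, and replace Step 3 as follows.

**The target distribution.** Let $\lambda:=\ell/\theta$ and
$$e_x:=\exp\big(-\lambda(\|q-x\|-1-\theta)\big).$$
Let $\nu_q$ be the distribution proportional to the weight $e_x$ on each near arm $x$ and the weight $\delta_0$ on $\bot$. An arm within distance $1+\theta$ has weight at least one, so $\nu_q(\bot)\le\delta_0$ when such an arm exists. Therefore the ideal algorithm errs in some round w.p. at most $T\delta_0$.

**The sketch.** Add to $\Sigma$ a Gaussian matrix with $O(\lambda^2\ell)$ rows, and store the images of the arms. By the Johnson–Lindenstrauss lemma, after suitable scaling this gives distance estimates $\hat\Delta_x$ with the following property. For each fixed $q$, except w.p. $\delta_0$,
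$$\Big(1-\frac1{4\lambda}\Big)\|q-x\|\le\hat\Delta_x\le\|q-x\|\quad\text{for all }x\in\mathcal X.\tag{3}$$
Let $\hat e_x:=\exp(-\lambda(\hat\Delta_x-1-\theta))$. Since $1+2\theta\le2$ and $e^{1/2}\le2$, (3) implies
$$e_x\le\hat e_x\le2e_x\ \text{ if $x$ is near},\qquad \hat e_x\le2e^{-\lambda\theta}\le2\delta_0/N\ \text{ otherwise}.\tag{4}$$

**The new Step 3.** Propose an element of $L\cup\{\bot\}$, with weight $\hat e_x$ on $x\in L$ and weight $\delta_0$ on $\bot$. Always accept $\bot$. For a proposed arm, compute its exact distance. Reject it if it is not near, and otherwise accept it w.p. $\min\{1,e_x/\hat e_x\}$. Return the first accepted proposal, or $\bot$ after $3\ell$ rejections.

Suppose that $L\supseteq\mathrm{Near}(q)$ and that (3) holds. Then an accepted proposal has law exactly $\nu_q$. Write $E:=\sum_{x\in\mathrm{Near}(q)}e_x$. By (4), each proposal is accepted w.p. at least
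$$\frac{E+\delta_0}{2E+3\delta_0}\ge\frac13 .$$
So the output is within total variation distance $e^{-\ell}\le\delta_0$ of $\nu_q$. By Lemma 2 and (3), Lemma 3 applies with $\epsilon_1=\delta_0$ and $\epsilon_2=2\delta_0$. Including the error of the ideal algorithm, the total failure probability is at most $6T\delta_0\le\delta$.

**Time and space.** Step 1 makes $O(\ell(Q/d+1))$ evaluations, each of cost $O(d)$. Step 3 sketches $q$ in time $\tilde O(d)$, computes $\tilde O(Q+d)$ estimates of cost $\tilde O(1)$ each, and computes at most $3\ell$ exact distances. With the routings, the total is $\tilde O(Q+d)$.

Since $D=\tilde O(\tau)$, the indexes take expected space $\tilde O(S+d^2)$. The arms and the sketch take $\tilde O(Nd)$, and $d^2\le Nd$. ∎

## D Proof of Lemma 4

The construction alternates between removing dense clusters and applying Gaussian filters, following [2, 3]. We may assume that $N$ is larger than any given constant. By decreasing $\rho_q$ and $\rho_u$, we may also assume equality in (1).

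We will choose a small constant $\zeta>0$ first and a large constant integer $K$ last. Take $\theta$ small enough that $(1+2\theta)^2\le1+\zeta$ and $(c-\theta)^2\ge c^2-\zeta$.

### D.1 Reduction to a bounded ball

Let $\psi(s):=2B^2(1-e^{-s/(2B^2)})$. This function is strictly increasing and satisfies $\psi(s)\le s$. Choose a constant $B\ge1$ with $\psi(c^2-\zeta)\ge c^2-2\zeta$. For independent standard Gaussian vectors $g_j$, define the random features [16]
$$\phi(x):=\frac B{\sqrt m}\big(\cos(\langle g_j,x\rangle/B),\ \sin(\langle g_j,x\rangle/B)\big)_{j\in[m]} .$$
Then $\|\phi(x)\|=B$. Also, $\|\phi(q)-\phi(x)\|^2$ is an average of $m$ independent variables in $[0,4B^2]$ with mean $\psi(\|q-x\|^2)$.

Take $m=O(\log N)$ large enough. For fixed $q$, Hoeffding's inequality shows that w.p. at least $9/10$, all $N$ averages are within $\zeta$ of their means. We condition on this event when verifying Definition 1(b), and we identify points with their images. With $a:=\sqrt{1+2\zeta}$, we then have
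$$x\text{ is near}\ \Rightarrow\ \|q-x\|\le a,\qquad\quad \|q-x\|^2\le c^2-3\zeta\ \Rightarrow\ x\text{ is valid}.\tag{5}$$

### D.2 Parameters

Define
$$A:=2B,\quad \epsilon:=\frac{\zeta}{2A},\quad \xi:=\frac{\epsilon^2}2,\quad \eta:=\frac{\xi^2}{A^2},\quad H:=\Big\lceil\frac{B^2}\eta\Big\rceil,\quad n:=N^{1/K}.$$
Note that $\eta\le\zeta$ and that $H$ does not depend on $K$. Further define
$$\alpha:=1-\frac{1+2\zeta}{c^2-5\zeta},\qquad \sqrt b:=\alpha+\sqrt{(1-\alpha^2)\rho_u},\qquad \rho':=\big(\sqrt{1-\alpha^2}-\alpha\sqrt{\rho_u}\big)^2 .$$
As $\zeta\to0$ we have $\alpha\to1-1/c^2$, and so $\rho'\to\rho_q$ by equality in (1). Completing the square in two ways gives
$$\frac{1+b-2\alpha\sqrt b}{1-\alpha^2}=1+\rho_u=b+\rho'.\tag{6}$$

Set $t_u:=\sqrt{2\ln n}$ and $t_q:=\sqrt{2b\ln n}$. Let $p(s):=\mathbb P(G_1>t_u,\ G_2>t_q)$ for standard normal variables with correlation $s$. By Slepian's inequality, $p$ is nondecreasing. Integrating the density over $[t_u,t_u+1]\times[t_q,t_q+1]$ and using (6) gives $p(\alpha)\ge n^{-1-\rho_u-o(1)}$. We will use $W$ filters per node, where
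$$W:=\lceil\ln(10K)/p(\alpha)\rceil\le n^{1+\rho_u+o(1)}=n^{b+\rho'+o(1)}.\tag{7}$$

For $s\ge0$, the variable $t_uG_1+t_qG_2$ has variance at most $(1+s)(t_u^2+t_q^2)$. On the event defining $p(s)$ it exceeds $t_u^2+t_q^2$. The Gaussian tail bound therefore gives
$$p(s)\le n^{-(1+b)/(1+s)}\le n^{-(1+b)(1-s)}.\tag{8}$$

### D.3 The tree

A node is a tuple $(P,o,R,l)$. Here $P$ is a nonempty set of arms within distance $R$ of the center $o$, we have $\|o\|\le B$, and $l\le K$ is the level. The root is $(\mathcal X,0,B,0)$. All arms and queries are within distance $A$ of every center. A node is processed as follows, and empty children are discarded.

1. Move the arms with $\|x-o\|^2\le R^2-\eta$ to a child with center $o$, squared radius $R^2-\eta$ and level $l$.
2. While some remaining arm $y$ satisfies $\langle x-o,y-o\rangle\ge\xi$ for at least a $1/n$ fraction of the remaining arms $x$, move these arms to a new child. It has center $o':=o+(\xi/A^2)(y-o)$, squared radius $R^2-\eta$ and level $l$.
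3. Store the remaining set $P^\circ$ as the bucket of the node.
4. If $l<K$, draw $W$ fresh standard Gaussian vectors. For each such $g$, create a child with arms $\{x\in P^\circ:\langle g,x-o\rangle>t_u\|x-o\|\}$, center $o$, radius $R$ and level $l+1$.

The children in item 2 are legitimate nodes. Indeed, $o'$ is a convex combination of $o$ and $y$, and each moved arm satisfies
$$\|x-o'\|^2\le R^2-2\xi^2/A^2+\xi^2/A^2=R^2-\eta .$$

We call the children from items 1 and 2 *shrinking children*, and those from item 4 *filter children*. A node has at most $n\ln N+2$ shrinking children. Every path has at most $H$ shrinking steps and at most $K$ filter steps.

The bucket $P^\circ$ is spread out, in the sense that for every unit vector $v$,
$$\big|\{x\in P^\circ:\langle v,x-o\rangle\ge\epsilon\}\big|\le\frac{2A^2}{\epsilon^2n}\,|P^\circ|.\tag{9}$$
To see this, let $P'$ be the set on the left. The stopping rule of item 2 gives
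$$\epsilon^2|P'|^2\le\Big\|\sum_{x\in P'}(x-o)\Big\|^2\le\xi|P'|^2+A^2|P'|\,|P^\circ|/n ,$$
and (9) follows because $\xi=\epsilon^2/2$.

**Routing.** At a node with $\|q-o\|>R+a$, do nothing. At any other node, visit all shrinking children, and then apply the first of these rules that fits.

- (i) If $R^2+\|q-o\|^2\le c^2-4\zeta$, return the bucket $P^\circ$.
- (ii) If $l=K$, return the bucket $P^\circ$.
- (iii) Visit the filter children whose vector $g$ satisfies $\langle g,q-o\rangle>t_q\|q-o\|$.

### D.4 Verification of Definition 1

**Space.** An arm in the root or in a filter child follows shrinking children until it enters exactly one bucket of the same level. By (7), it then enters at most $W/n\le n^{\rho_u+o(1)}$ filter children in expectation. Thus $S\le(K+1)N^{1+\rho_u+o(1)}$, which proves (a). The tree has constant depth and each node takes polynomial time to process, so the expected building time is polynomial.

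After erasing entries, keep $\phi$ and only the nodes on paths to surviving entries. Each node needs its center, its radius, its level and, for a filter child, its Gaussian vector. Routing can only become faster. This proves (c) with $w=O(\log N)$ and $w_0=O(d\log N)$.

**Finding a near arm.** Let $x$ be near. Every node containing $x$ has $\|q-o\|\le R+a$. So routing follows $x$ through shrinking children to a node with $x\in P^\circ$. Under rule (i) or (ii), it returns a bucket containing $x$.

Under rule (iii), item 1 of the construction gives $\sigma:=\|x-o\|^2+\|q-o\|^2>c^2-5\zeta>a^2$. Hence
$$\frac{\langle x-o,q-o\rangle}{\|x-o\|\,\|q-o\|}=\frac{\sigma-\|x-q\|^2}{2\|x-o\|\,\|q-o\|}\ge\frac{\sigma-a^2}{\sigma}\ge\alpha .$$
So some visited filter child contains $x$, except w.p. at most $e^{-Wp(\alpha)}\le1/(10K)$. Following one such child at each level, routing finds $x$ w.p. at least $9/10$.

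**Routing time.** A shrinking step multiplies the number of visited nodes by at most $n\ln N+2$. By (7), a filter step multiplies it by at most $Wn^{-b}\le n^{\rho'+o(1)}$ in conditional expectation. There are at most $2^{H+K+1}$ sequences of step types, and each node costs $O((W+n\log N)\log N)$. Apart from the time $O(d\log N)$ needed to compute $\phi(q)$, the expected routing time is therefore at most
$$N^{\rho'+(H+1+\rho_u)/K+o(1)}.\tag{10}$$

**Invalid entries.** First consider a bucket returned by rule (i). An arm with $\langle x-o,q-o\rangle\ge-\epsilon A$ satisfies
$$\|x-q\|^2\le c^2-4\zeta+2\epsilon A=c^2-3\zeta ,$$
so it is valid by (5). If $q=o$, this covers the whole bucket. Otherwise, apply (9) with $v$ in the direction of $o-q$. For large $N$, it shows that the other arms make up at most half of the bucket. So the buckets returned by rule (i) contribute at most $Z$ invalid entries in total.

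Next consider rule (ii). Let $Y_0:=N$, and for $l\ge1$ let $Y_l$ be the total size of the visited filter children of level $l$. The buckets of the visited nodes of level $l$ have total size at most $Y_l$. In particular, rule (ii) returns at most $Y_K$ entries, and $F\le Z+Y_K$.

At a node where rule (iii) applies, $R^2+(R+a)^2>c^2-4\zeta$. For small $\zeta$, this forces $R\ge R_0$ for a constant $R_0>0$ that depends only on $c$. Since $\|x-o\|^2>R^2-\zeta$ on $P^\circ$, it also forces $\|x-o\|\ge R_0/2$ there.

If $q=o$, no filter child is visited. Otherwise, (9) shows that for all but an $O(1/n)$ fraction of the arms $x\in P^\circ$, the cosine between $x-o$ and $q-o$ is at most $2\epsilon/R_0\le s_0:=\zeta/R_0$. Each such arm lies in at most $Wp(s_0)$ visited filter children in expectation. Each exceptional arm lies in at most $Wn^{-b}$ of them in expectation. By (7) and (8),
$$\mathbb EY_{l+1}\le n^{\rho'-1+(1+b)s_0+o(1)}\,\mathbb EY_l ,$$
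and consequently
$$\mathbb EY_K\le N^{\rho'+(1+b)s_0+o(1)}.\tag{11}$$

**Choice of constants.** Choose $\zeta$ small enough for the statements above and for $\rho'+(1+b)s_0\le\rho_q+\gamma/3$. Then choose $K$ with $(H+1+\rho_u)/K\le\gamma/3$. By Markov's inequality, the routing time in (10) and the variable $Y_K$ in (11) are each $O(N^{\rho_q+\gamma})$ except w.p. $1/10$. Adding the failure probabilities of the feature map and of the search for $x$, the total is at most $4/10$. This proves (b). ∎

## E Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* The choice $\rho_q=\rho_u=1/(2c^2-1)$ satisfies (1). On $\{0,1\}^d$, Hamming distance equals squared Euclidean distance. So the first claim is Theorem 2 with approximation factor $\sqrt c$.

For the second claim, map each arm $x$ to $(x,\sqrt{1-\|x\|^2})$ and each query $q$ to $(q,0)$, as in [15]. The extra coordinate does not affect the bounds. The squared distance between the images is $2-2\langle q,x\rangle$. Thus $(c_H,M)$-MIPS becomes near neighbor search with $c^2=(1-c_HM)/(1-M)$, for which
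$$\frac1{2c^2-1}=\frac{1-M}{1+M-2c_HM}.\qquad∎$$

*Proof of Corollary 3.* In [12, Cor. 3], the $T$ independent copies serve only to ensure that, w.p. at least $1-\delta$, every threshold search is answered correctly. Fix one of our $J$ data structures. It receives at most $T$ queries. The bandit algorithm, the environment and the other $J-1$ independent data structures together form an adversary that sees only its answers. By Corollary 1, it errs w.p. at most $\delta/J$. A union bound gives the required event, and the regret analysis of [12, Thm. 7] applies unchanged. The costs follow from Corollary 1(2), since each round makes $O(\log(2J))$ searches. ∎
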